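# QUASI-EXTREMALS, SPACES OF TRAJECTORIES, AND SPHERES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine the homotopy type of the space of all trajectories with given endpoints and given short duration for a smooth system $\dot x=f+ug$, $|u|\le1$, in three dimensions. We work near a point where the two Lie bracket conditions of the two-switching theorem of Agrachev, Gamkrelidze and Schättler hold. The space is empty, contractible, or homotopy equivalent to a sphere. Spheres occur exactly when the two bracket frames are oppositely oriented, and then they occur in every dimension, however short the duration. For almost every terminal point, a sphere of positive dimension can be recognized, and its dimension found, from the bang-bang trajectories with the fewest switchings. An example shows that one bracket condition is not enough.

## §1. Introduction.

In [13], Sussmann proves that certain bang-bang trajectories are not time-optimal by sliding them along an envelope of quasi-extremals. The sliding changes neither the endpoints nor the duration, so it traces a path in the space $\mathcal T(p,q,T)$ of all trajectories that go from $p$ to $q$ in time $T$. It is natural to ask what this whole space looks like, and what part is played in it by the quasi-extremals that switch too often to be optimal. We answer these questions under the hypotheses used in [13]. Our main result is the following.

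**Theorem 1.1.** *Consider the system*
$$\dot x=f(x)+ug(x),\qquad x\in\Omega,\quad |u|\le1, \tag{1.1}$$
*where $\Omega\subseteq\mathbb R^3$ is open and $f,g$ are smooth. Put $X=f-g$ and $Y=f+g$. Assume that $(g,[f,g],[X,[f,g]])$ and $(g,[f,g],[Y,[f,g]])$ are both bases at a point $\bar p$. Then $\bar p$ has a neighborhood $U$, and there is a $T_0>0$, such that for all $p\in U$, $0<T\le T_0$ and $q\in\Omega$ the space $\mathcal T(p,q,T)$ is empty, contractible, or homotopy equivalent to a sphere. Moreover:*

*(i) If the two bases have the same orientation, these spaces are all empty or contractible.*

*(ii) If they have opposite orientations, then for every $p\in U$, $0<T\le T_0$ and $d\ge0$ there is a nonempty open set of points $q$ for which $\mathcal T(p,q,T)\simeq S^d$.*

(Here "smooth" means $C^\infty$, controls are measurable, and $\simeq$ denotes homotopy equivalence. The elements of $\mathcal T(p,q,T)$ are the trajectories $x:[0,T]\to\Omega$ with $x(0)=p$ and $x(T)=q$, and the topology is that of uniform convergence. A trajectory is a *quasi-extremal* if, for some nonzero solution $\lambda(t)$ of the adjoint equation, its control minimizes $\langle\lambda(t),f+ug\rangle$ almost everywhere. These are the projections of the quasi-extremals of [13] for the minimum time problem, where the cost multiplier may have either sign. No condition is placed on $f(\bar p)$, so $\bar p$ may be an equilibrium.)

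Theorem 5.3 below identifies the homotopy type for every $q$. The endpoints of the quasi-extremals of duration $T$ from $p$ form a compact set of measure zero, and away from this set the answer can be stated without coordinates.

**Theorem 1.2.** *In case (ii) of Theorem 1.1, let $p\in U$ and $0<T\le T_0$. Suppose that $\mathcal T=\mathcal T(p,q,T)$ is nonempty and contains no quasi-extremal. Then $\mathcal T$ contains bang-bang trajectories with finitely many switchings. Let $n$ be the least number of switchings that occurs.*

*(a) If $n\ge4$, and $n$ is attained both with first arc $X$ and with first arc $Y$, then $\mathcal T\simeq S^{n-3}$. For each choice of first arc, the members of $\mathcal T$ with $n$ switchings form a smooth $(n-3)$-sphere in the space of switching times, and its inclusion in $\mathcal T$ is a homotopy equivalence.*

*(b) If $n\ge4$, and $n$ is attained with only one of the two first arcs, then $\mathcal T$ is contractible.*

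*(c) If $n\le3$, then $\mathcal T$ is homotopy equivalent to one point or to two points.*

Under the hypotheses of Theorem 1.1, short time-optimal bang-bang trajectories switch at most twice. This is the theorem of Agrachev and Gamkrelidze [1] and Schättler [12] that is reproved in [13]. Krener and Schättler [9] describe small-time reachable sets in low dimensions, which concerns the question of when $\mathcal T(p,q,T)$ is nonempty. The second variation of a bang-bang extremal is studied in [1] and [2], and a Morse theory for constrained control problems is developed in [3]. For unbounded controls, under bracket generating hypotheses, the fibers of the endpoint map have the homotopy groups of a loop space; see [4] and its references.

The closest earlier result that we know is due to Saldanha and Zühlke [11]. They prove that each component of the space of plane curves with given end positions and directions, and with curvature in a given open interval, is contractible or homotopy equivalent to a sphere. That is a global theorem about one system, the Dubins car, with free duration. Ours is local, has fixed duration, and applies to every system satisfying two open bracket conditions. Neither theorem contains the other.

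The proof rests on the following picture. Fix two coordinates of the terminal point. The bang-bang controls with at most $k$ switchings and a given first arc then form a contractible set of dimension $k-2$, and these sets fit together like the hemispheres of $S^0\subset S^1\subset S^2\subset\cdots$. On each of them the third coordinate behaves like a convex function, and a quasi-extremal with $k$ switchings is its minimum. It will follow that $\mathcal T(p,q,T)$ has the homotopy type of a union of hemispheres. The main estimate is Lemma 3.3, which must hold uniformly in $k$.

Several of the tools are classical. The spheres of bang-bang functions go back to Hobby and Rice [7], and §2 is a nonlinear form of the canonical representations in the Markov moment problem [8]. In §3 we use Goh's transformation [6], and the oscillating extremals considered there are those of Kupka's elliptic fold case [10]. In §5 we adapt the deformation lemmas of critical point theory [5]. The last section computes an example and shows that both bracket conditions are needed.

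## §2. Bang-bang replacements.

Choose linear coordinates in which $g(\bar p)=e_1$ and $[f,g](\bar p)=e_2$. Let $\alpha_0$ and $-\beta_0$ be the third components of $[X,[f,g]](\bar p)$ and $[Y,[f,g]](\bar p)$. Both are nonzero, and we arrange that $\alpha_0>0$. Case (i) is then $\beta_0<0$, and case (ii) is $\beta_0>0$.

Fix $p$ and $T$ with $|p-\bar p|<\delta$ and $0<T\le\delta$. The number $\delta$ will be decreased finitely many times, and its final value gives $U$ and $T_0$. *The constants in $O(\cdot)$ depend only on $f$, $g$ and $\bar p$.* In particular, they do not depend on the control or on its number of switchings.

Let $\mathcal U$ be the set of controls $u:[0,T]\to[-1,1]$, with the distance $\max_t|\int_0^t(u-u')|$. It is convex and compact. Integration by parts and Gronwall's inequality show that the flow of (1.1) and its space derivatives are Lipschitz functions of $u$. Since $g\ne0$, a trajectory determines its control. Hence $\mathcal T(p,q,T)$ is homeomorphic to $E^{-1}(q)$, where $E(u)=x(T)$ is the endpoint map. We write $E^j=(E_1,\dots,E_j)$.

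For $u\in\mathcal U$, let $G_t$ be the image of the vector field $g$ under the flow from time $t$ to time $T$. Then $\dot G_t$ and $\ddot G_t$ are the images of $[f,g]$ and $[f+u(t)g,[f,g]]$. Put $a_u(t)=G_t(E(u))$, so that $dE(u)v=\int_0^Ta_uv\,dt$. Therefore
$$E(u')-E(u)=\int_0^Ta\,(u'-u)\,dt,\qquad a=\int_0^1a_{u+s(u'-u)}\,ds. \tag{2.1}$$
Every such average, and in particular $a_u$ itself, satisfies
$$a=e_1+O(\delta),\qquad \dot a=e_2+O(\delta),\qquad \ddot a=O(1). \tag{2.2}$$
Also, $\ddot a_3$ is within $O(\delta)$ of the interval with endpoints $\alpha_0$ and $-\beta_0$. By (2.2) and Rolle's theorem, for any covector $\lambda$,
$$\langle\lambda,a\rangle\text{ has two zeros or a double zero}\ \Longrightarrow\ |\lambda_1|+|\lambda_2|=O(\delta)|\lambda_3|. \tag{2.3}$$

In the next two lemmas we assume $j\le3$ in case (i), and $j\le2$ in case (ii).

**Lemma 2.1.** *Let $j\ge1$, $u\ne u'$ and $E^{j-1}(u)=E^{j-1}(u')$. Suppose that $[0,T]$ can be cut into $j$ consecutive, possibly degenerate, intervals on which $u'-u$ is alternately nonnegative and nonpositive, and that it is nonnegative on the last one. Then $E_j(u')>E_j(u)$.*

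PROOF. Take $a$ as in (2.1). By (2.3) we can subtract from $a_j$ a linear combination of $a_1,\dots,a_{j-1}$ so that the resulting function $r$ vanishes at the $j-1$ cut points, counted with multiplicity. The coefficients are $O(\delta)$, so the derivative of $r$ of order $j-1$ is positive. Thus $r$ has no other zeros, and $r(u'-u)\ge0$. By (2.1), $E_j(u')-E_j(u)=\int r(u'-u)>0$. $\square$

For a closed interval $I$ and $\sigma=\pm1$, let $D_k^\sigma(I)$ be the set of controls on $I$ that take the values $\sigma,-\sigma,\sigma,\dots$ on $k+1$ consecutive arcs. The arcs are allowed to be degenerate.

**Lemma 2.2.** *For $w\in\mathcal U$ and $I\subseteq[0,T]$ there is exactly one control $R_j^\sigma(I)w$ that agrees with $w$ outside $I$, belongs to $D_j^\sigma(I)$ on $I$, and has the same value of $E^j$ as $w$. It depends continuously on $w$ and on the endpoints of $I$.*

PROOF. The case $j=0$ is trivial, and we proceed by induction. Suppose that $u,u'$ both qualify, and that the first arc of $u$ is not longer than that of $u'$. Then $u'-u$ vanishes on the first arc of $u$ and has alternating signs on the other $j$ arcs. Lemma 2.1 gives $u=u'$.

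For existence, put $u^\pm=R_{j-1}^\pm(I)w$. Each difference $u^\pm-w$ alternates in sign on $j$ intervals, and the two differences have opposite signs on their last intervals. By Lemma 2.1, $E_j(w)$ lies between $E_j(u^+)$ and $E_j(u^-)$.

Let $I=[s_0,s_2]$, and let $[s_0,s_1]$ be the first arc of $u^\sigma$. For $s_0\le s\le s_1$, the controls $R_{j-1}^{-\sigma}([s,s_2])u^\sigma$ form a path from $u^{-\sigma}$ to $u^\sigma$. They belong to $D_j^\sigma(I)$ on $I$, and $E^{j-1}$ is constant along the path. So one of them has the required value of $E_j$. Finally, the map $R_j^\sigma$ has closed graph and $\mathcal U$ is compact, which gives continuity. $\square$

This already proves part (i) of Theorem 1.1. The maps $R_3^+([0,s])$, $0\le s\le T$, deform each nonempty fiber of $E$ within itself, and the last map is constant on the fiber.

*From now on we assume that $\beta_0>0$.* Write $P=E^2$ and $J=E_3$. Fix $m\in P(\mathcal U)$ and put $W=P^{-1}(m)$. If $W$ contains a bang-bang control with at most one switching, then $W$ is a single point by Lemma 2.1. Otherwise we call $m$ *regular*. Unless stated otherwise, $m$ is assumed regular.

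For $k\ge2$ define the *cells* $B_k^\sigma$, and their unions $B_k$, by
$$B_k^\sigma=W\cap D_k^\sigma([0,T]),\qquad B_k=B_k^+\cup B_k^-.$$
Then $B_2^+$ and $B_2^-$ are two distinct points, and $B_k^+\cap B_k^-=B_{k-1}$ for $k\ge3$.

To parametrize a cell, fix $k$ and $\sigma$, and let $\Delta_k=\{0\le t_1\le\dots\le t_k\le T\}$. For $\mathbf t\in\Delta_k$, let $u_{\mathbf t}$ equal $\sigma_i=(-1)^i\sigma$ on $(t_i,t_{i+1})$, where $t_0=0$ and $t_{k+1}=T$. We regard $E$ as a smooth function of $\mathbf t$, with
$$\partial_iE=2\sigma_{i-1}\,a_{u_{\mathbf t}}(t_i). \tag{2.4}$$
Let $M=\{\mathbf t\in\Delta_k:P=m\}$. A *cluster* is a maximal group of equal coordinates of $\mathbf t$. The switchings of $u_{\mathbf t}$ are the clusters of odd size in $(0,T)$.

For $\mathbf t\in M$ there are at least two switchings. Translating two such clusters gives two directions tangent to the face of $\Delta_k$ that contains $\mathbf t$. Their images under $dP$ are independent, by (2.3) and (2.4). Thus $M$ is a compact manifold with corners of dimension $k-2$, and $\partial M=M\cap\partial\Delta_k$.

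**Lemma 2.3.** *The cell $B_k^\sigma$ is contractible, $M$ is connected, and $B_k\simeq S^{k-2}$.*

PROOF. The map $R_2^\sigma([0,s])$ fixes $u_{\mathbf t}$ when $s\le t_2$. When $s\ge t_2$, it produces a member of $D_2^\sigma([0,s])$ followed by a member of $D_{k-2}^\sigma([s,T])$. So these maps contract $B_k^\sigma$ within itself to $B_2^\sigma$.

The points of $M$ representing a given control differ only in the positions of a fixed number of pairs of equal coordinates, and these positions are arbitrary. Hence the quotient map $M\to B_k^\sigma$ has connected fibers, and $M$ is connected.

For $k\ge3$, the cell $B_k^\sigma$ is obtained by attaching $M$ to $B_{k-1}$ along $\partial M$. Since $\partial M$ has a collar, the inclusions $B_{k-1}\subset B_k^\pm$ are cofibrations. Therefore $B_k$ is homotopy equivalent to the suspension of $B_{k-1}$. The result follows from $B_2=S^0$. $\square$

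## §3. The second variation.

In this section $\lambda=(\mu,1)$, with $\mu\in\mathbb R^2$ and $\mu=O(\delta)$. By (2.3), this bound is automatic when the *switching function* $r=\langle\lambda,a_u\rangle$ has two zeros. Let $\lambda(t)$ be the adjoint solution with $\lambda(T)=\lambda$, so that $r=\langle\lambda(t),g\rangle$ and $\dot r=\langle\lambda(t),[f,g]\rangle$. Put
$$\alpha=\langle\lambda(t),[X,[f,g]]\rangle,\qquad \beta=-\langle\lambda(t),[Y,[f,g]]\rangle,$$
$$\kappa=\tfrac12(\alpha+\beta)=-\langle\lambda(t),[g,[f,g]]\rangle.$$
Then $\alpha=\alpha_0+O(\delta)$ and $\beta=\beta_0+O(\delta)$. The first derivatives of $\alpha$ and $\beta$ are $O(1)$, and so are their second derivatives on any arc where $u$ is constant. Moreover,
$$\ddot r=\alpha\ \text{ where }u=-1,\qquad \ddot r=-\beta\ \text{ where }u=1. \tag{3.1}$$
In particular, *$ur$ is strictly concave on each bang arc.*

**Lemma 3.1.** *Suppose that $ur=|r|$ almost everywhere on a closed interval $I$, and that $r\not\equiv0$ on $I$. Then there is an $A>0$ such that $\dot r=O(A)$ and $r=O(A^2)$ on $I$, and $|\dot r|=A(1+O(\delta))$ at every zero of $r$ in $I$. The distance between two such zeros is at least a fixed multiple of $A$.*

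PROOF. Let $\mathcal E=\frac12\dot r^2+\alpha r_-+\beta r_+$, where $r_\pm=\max(\pm r,0)$. We have $\dot r=0$ almost everywhere on $\{r=0\}$. Together with (3.1), this gives
$$\dot{\mathcal E}=\dot\alpha r_-+\dot\beta r_+=O(\mathcal E)$$
almost everywhere. So $\mathcal E=\frac12A^2(1+O(\delta))$ for some $A>0$. The last assertion follows because $\ddot r=O(1)$. $\square$

For a function $y$ on $[0,T]$, write $\hat y(t)=\int_0^ty$ and $N(y)=|y(T)|+\max|\hat y|$.

**Lemma 3.2.** *Let $u,u+v\in\mathcal U$ and $y(t)=\int_0^tv$. Then*
$$\langle\lambda,E(u+v)-E(u)\rangle=\int_0^Trv\,dt+\tfrac12H_u(v)+O(\|v\|_{L^1}^3),$$
*where $H_u$ is a quadratic form satisfying*
$$H_u(v)=\int_0^T\kappa y^2dt+O(N(y)^2). \tag{3.2}$$

PROOF. The point $E(u+v)$ is the value at time $T$ of the solution of $\dot z=v(t)G_t(z)$, $z(0)=E(u)$. Let $\ell=\langle\lambda,\cdot\rangle$. The Volterra expansion gives the stated formula with
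$$H_u(v)=2\iint_{s<t}(G_sG_t\ell)\,v(s)v(t)=V^2\ell+\iint_{s<t}\Gamma(s,t)v(s)v(t).$$
Here $V=\int vG_t\,dt$ and $\Gamma(s,t)=[G_s,G_t]\ell$, and all functions of the state are evaluated at $E(u)$. Since
$$V=y(T)G_T-\hat y(T)\dot G_T+\int\hat y\,\ddot G_t\,dt,$$
the term $V^2\ell$ is $O(N^2)$.

Because $\Gamma(t,t)=0$, two integrations by parts give
$$\iint_{s<t}\Gamma\,\dot y(s)\dot y(t)=\int\Gamma_s(t,t)y^2dt-y(T)\int\Gamma_s(s,T)y\,ds+\iint_{s<t}\Gamma_{st}\,y(s)y(t).$$
We have $\Gamma_s(t,t)=\kappa(t)$. The middle term is $O(N^2)$ after one more integration by parts. The kernel $\Gamma_{st}=[\dot G_s,\dot G_t]\ell$ also vanishes on the diagonal. So the same identity, with $\Gamma_{st}$ and $\hat y$ in place of $\Gamma$ and $y$, shows that the last term is $O(N^2)$. $\square$

**Lemma 3.3.** *Let $k\ge2$ and $0\le t_1<\dots<t_k\le T$. Suppose that the switching function of $u=u_{\mathbf t}$ and $\lambda=(\mu,1)$ vanishes at $t_1,\dots,t_k$. Then the Hessian $Q$ of $\langle\lambda,E\rangle$ with respect to $\mathbf t$ is positive definite on the kernel of $dE_1$.*

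PROOF. By concavity, $ur>0$ on each arc $(t_i,t_{i+1})$ with $1\le i<k$. So Lemma 3.1 applies on $[t_1,t_k]$. It gives $A_i:=|\dot r(t_i)|=A(1+O(\delta))$ and $k=O(T/A)$.

Given $\xi\in\mathbb R^k$, define $\eta_0=0$ and $\eta_i=\eta_{i-1}+2\sigma_{i-1}\xi_i$. Let $y$ equal $\eta_i$ on $(t_i,t_{i+1})$, and set $y(T)=\eta_k$. Apply Lemma 3.2 to $v=u_{\mathbf t+\varepsilon\xi}-u_{\mathbf t}$, and let $\varepsilon\to0$. We obtain
$$Q(\xi)=\int_0^T\kappa y^2dt+\frac12\sum_{i=1}^k\sigma_{i-1}\dot r(t_i)(\eta_i-\eta_{i-1})^2+O(N(y)^2). \tag{3.3}$$
This computation is valid at all interior points of $\Delta_k$, whether or not $r(t_i)=0$. By continuity, (3.3) also holds if $t_1=0$ or $t_k=T$. In our situation $\sigma_{i-1}\dot r(t_i)=-A_i$.

The first two terms of (3.3) can nearly cancel, so we combine them exactly. Let $b=\alpha/2\kappa$ on the $X$-arcs and $b=\beta/2\kappa$ on the $Y$-arcs. Let $b_i^-$ and $b_i^+$ be the values at $t_i$ of the expressions belonging to the arcs before and after $t_i$. They are bounded away from zero, and $b_i^-+b_i^+=1$.

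By (3.1), $2\kappa=-u\ddot r/b$. For $1\le i<k$ we integrate by parts twice and use $r(t_i)=r(t_{i+1})=0$:
$$2\int_{t_i}^{t_{i+1}}\kappa\,dt=\frac{A_i}{b_i^+}+\frac{A_{i+1}}{b_{i+1}^-}-\int_{t_i}^{t_{i+1}}ur\,(1/b)''\,dt.$$
The last integral is $O(A^2)(t_{i+1}-t_i)$. Next, since $b_i^-+b_i^+=1$,
$$\frac{\eta_{i-1}^2}{b_i^-}+\frac{\eta_i^2}{b_i^+}-(\eta_i-\eta_{i-1})^2=b_i^-b_i^+z_i^2,\qquad z_i:=\frac{\eta_{i-1}}{b_i^-}+\frac{\eta_i}{b_i^+}.$$
We substitute these formulas in (3.3). The first arc contributes nothing, because $\eta_0=0$. The last arc, and the completion of the square at $t_k$, contribute $O(\eta_k^2)$. Hence
$$Q(\xi)=\frac12\sum_{i=1}^kA_ib_i^-b_i^+z_i^2+O\Big(A^2\max_{i<k}\eta_i^2+N(y)^2\Big). \tag{3.4}$$

Let $S=\sum|z_i|$, which is positive if $\xi\ne0$. The function $\zeta=uy/b$ vanishes before $t_1$, jumps by $\pm z_i$ at $t_i$, and satisfies $\dot\zeta=O(|\zeta|)$ on each arc. So its supremum and its total variation on $(t_1,t_k)$ are $O(S)$. In particular $\max_{i<k}|\eta_i|=O(S)$.

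On $(t_1,t_k)$ we have $y=-\ddot r\,\zeta/2\kappa$ and $\dot r=O(A)$. Integration by parts gives $\hat y=O(AS)$ there. Consequently
$$\max|\hat y|\le O(AS)+T|\eta_k|.$$
With $a=a_u$, the condition $dE_1\xi=0$ reads
$$a_1(T)\eta_k-\dot a_1(T)\hat y(T)+\int\ddot a_1\hat y\,dt=0,$$
so $\eta_k=O(\max|\hat y|)$. For small $\delta$ these two estimates imply $N(y)=O(AS)$.

Finally, $\sum z_i^2\ge S^2/k$ and $k=O(T/A)$. Thus (3.4) gives
$$Q(\xi)\ge A^2S^2\,(C_1/T-C_2),$$
where $C_1,C_2>0$ depend only on $f$, $g$ and $\bar p$. This is positive once $\delta<C_1/C_2$. $\square$

## §4. The function $J$ on a cell.

Call a bang-bang control $u\in W$ with finitely many switchings *stationary* if, for some $\lambda=(\mu,1)$, its switching function vanishes at all its switchings. This $\lambda$ is unique, by (2.3). We then have $ur>0$ between consecutive switchings, but $ur$ may change sign on the first and last arcs. Put
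$$c_k^\sigma=\min\{J(u):u\in B_k^\sigma\}.$$

**Proposition 4.1.** *Let $k\ge3$.*

*(a) The function $J$ has a unique minimizer $u_k^\sigma$ on $B_k^\sigma$. Every stationary control in $B_k^\sigma\setminus B_{k-1}$ equals $u_k^\sigma$.*

*(b) The control $u_k^\sigma$ is stationary. If it belongs to $B_{k-1}$, then $ur\le0$ at time $0$ or at time $T$.*

*(c) Let $c>c_k^\sigma$ and $\theta>0$. The set $B_{k-1}\cup(B_k^\sigma\cap\{J\ge c\})$ can be deformed within $B_k^\sigma$ into $B_{k-1}$, keeping $B_{k-1}$ fixed, so that $J$ never falls more than $\theta$ below its initial value.*

PROOF. We work on $M$. A point is *critical* for a smooth function $\Psi$ if $d\Psi\ge0$ on the tangent cone of $M$ at that point. Choose $\mu$ so that $d(\Psi+\mu\cdot P)$ vanishes on the translations of two clusters that are switchings. Then the point is critical if and only if $d(\Psi+\mu\cdot P)\ge0$ on the tangent cone of $\Delta_k$. In particular, critical points of $J$ represent stationary controls.

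The function $J$ can have spurious critical points at which two coordinates coincide. We remove them by a perturbation.

*Step 1: the perturbation.* Let $u^\pm$ be the two points of $B_2$. Their middle arcs overlap in an open interval, since otherwise $u^+\ge u^-$, contrary to Lemma 2.1. Let $\tau_*$ be a point of this interval.

Suppose that $u\in W$ equals $s=\pm1$ on $[0,\tau_*]$. Then $s(u-u^s)$ is nonnegative up to the second switching of $u^s$, and nonpositive afterwards. Lemma 2.1 gives $u=u^s$, which is absurd because $u^s$ switches before $\tau_*$. The same argument applies to $[\tau_*,T]$. So every control in a cell has a switching before $\tau_*$ and a switching after $\tau_*$.

By Lemma 3.3, stationary controls are isolated among the controls of $W$ with the same first arc and number of switchings. There are therefore only countably many of them, and we choose $\tau_*$ so that it is not a switching of any. Define
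$$J_\varepsilon(\mathbf t)=J(u_{\mathbf t})+\varepsilon\sum_{i=1}^k(t_i-\tau_*)^2.$$

*Step 2: limits of critical points.* Suppose that $\mathbf t^\varepsilon$ is critical for $J_\varepsilon$ and that $\mathbf t^\varepsilon\to\mathbf t^0$ along a sequence $\varepsilon\downarrow0$. The tangent cone of $\Delta_k$ at $\mathbf t^0$ is contained in that at $\mathbf t^\varepsilon$. Using two cluster translations at $\mathbf t^0$, we see that the multipliers converge. Hence the switching functions $r^\varepsilon$ converge in $C^1$ to a limit $r$, and $\mathbf t^0$ is critical for $J$. We claim that the coordinates of $\mathbf t^0$ are distinct.

Suppose that a cluster of size at least two is located at $\tau\ge\tau_*$. Let $i,i+1$ be its first two indices, and let $s=\sigma_{i-1}$. At $\mathbf t^\varepsilon$ we may decrease $t_i$ alone, or $t_i$ and $t_{i+1}$ together. By (2.4),
$$s\,r^\varepsilon(t_i^\varepsilon)+\varepsilon(t_i^\varepsilon-\tau_*)\le0, \tag{4.1}$$
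$$s\,r^\varepsilon(t_{i+1}^\varepsilon)-s\,r^\varepsilon(t_i^\varepsilon)\ge\varepsilon(t_i^\varepsilon+t_{i+1}^\varepsilon-2\tau_*). \tag{4.2}$$
From (4.1) we get $sr(\tau)\le0$. This is impossible if $\tau=\tau_*$, since $\tau_*$ lies strictly between two consecutive switchings of the stationary control $u_{\mathbf t^0}$.

If $\tau>\tau_*$, then (4.2) and the mean value theorem give $s\dot r(\tau)\ge0$. Let $\tau'$ be the last switching before $\tau$. The function $sr$ is strictly concave on $[\tau',\tau]$, vanishes at $\tau'$, and is nonpositive at $\tau$. Hence $s\dot r(\tau)<0$, a contradiction. A cluster at $\tau<\tau_*$ is excluded symmetrically, by increasing its last two coordinates.

*Step 3: critical points are minima.* Let $\mathbf t^0$ be any critical point of $J$ with distinct coordinates, and let $\mathcal I=\{i:r(t_i^0)\ne0\}$. An index in $\mathcal I$ corresponds to a constraint $t_1=0$ or $t_k=T$ with a nonzero multiplier.

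Apply Lemma 3.3 to the remaining coordinates. It shows that the Hessian of $J+\mu\cdot P$ is positive definite on
$$\{\xi:\ dP\,\xi=0,\ \ \xi_i=0\text{ for }i\in\mathcal I\}.$$
By the usual second-order sufficient condition, $\mathbf t^0$ is a strict local minimum of $J$ on $M$.

Both the definiteness and the nonvanishing of these multipliers persist at nearby critical points of $J_\varepsilon$. By Step 2 and compactness, for small $\varepsilon>0$ every critical point of $J_\varepsilon$ is a strict local minimum.

*Step 4: uniqueness.* Fix such an $\varepsilon$. At each noncritical point there is a descent direction that points strictly into $M$ across every boundary face through that point. A partition of unity gives a smooth vector field $V$ on the noncritical set that points strictly inward and satisfies $VJ_\varepsilon<0$.

Suppose that $J_\varepsilon$ has two critical points. Since $M$ is compact and connected, there is a least level $\gamma$ at which they belong to the same component $K$ of $\{J_\varepsilon\le\gamma\}$. A critical point at level $\gamma$ is isolated in this sublevel set, so it does not belong to $K$. The flow of $V$, cut off near the critical set, therefore carries $K$ to a compact connected subset of $\{J_\varepsilon<\gamma\}$ containing both points. This contradicts the choice of $\gamma$.

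Thus $J_\varepsilon$ has exactly one critical point $\mathbf t^\varepsilon$, its global minimum. A strict local minimum of $J$ is a limit of local minima of $J_\varepsilon$, so it must be $\lim\mathbf t^\varepsilon$. By Step 3, $J$ has at most one critical point with distinct coordinates.

Every minimizer of $J$ on $M$ has distinct coordinates. Otherwise we could move a pair of equal coordinates to $\tau_*$ without changing the control, and (4.1) with $\varepsilon=0$ would give the contradiction found in Step 2. This proves (a).

If the minimizer lies in $\partial M$, then $t_1=0$ or $t_k=T$. Moving that coordinate inward and using (2.4) gives (b).

*Step 5: the deformation.* Take $\varepsilon$ so small that $0\le J_\varepsilon-J<\min(\theta,c-c_k^\sigma)$ on $M$. Then the compact set $\{J_\varepsilon\ge c\}$ contains $\{J\ge c\}$ and has no critical point.

Follow $-V$ from a point of this set. The function $J_\varepsilon$ increases at a rate bounded below, so the orbit reaches $\partial M$. The hitting time is continuous, because $-V$ points strictly outward. Stopping the orbits at $\partial M$ gives a deformation that fixes $\partial M$ and lowers $J$ by at most $\theta$. It descends to $B_k^\sigma$, which proves (c). $\square$

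## §5. Proof of Theorems 1.1 and 1.2.

We now pass from bang-bang controls to all controls. Put
$$c_\infty=\min_WJ,\qquad W_c=W\cap\{J\ge c\},\qquad F_c=W\cap\{J=c\}.$$
Thus $F_c$ is $\mathcal T(p,q,T)$ for $q=(m,c)$.

Call $u\in W$ *upper critical* if $ur=|r|$ almost everywhere for some $\lambda=(\mu,1)$, and *lower critical* if $ur=-|r|$ almost everywhere for some such $\lambda$. In both cases $r$ has at least two zeros, since $m$ is regular, and so $\mu=O(\delta)$. For the same reason, by (2.3), no nonzero $\lambda$ with $\lambda_3=0$ can satisfy $ur=\pm|r|$. Hence the upper and lower critical controls are exactly the quasi-extremals in $W$.

**Lemma 5.1.** *There is a continuous semiflow on $W$, of bounded speed, along which the derivative of $J$ is a continuous nonnegative function on $W$ that is positive outside the upper critical set. The same holds for $-J$ and the lower critical set.*

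PROOF. Let $u_0\in W$. The convex set $dP(u_0)(\mathcal U-u_0)$ contains $0$ in its interior, since a supporting covector would give $ur=|r|$ with $\lambda_3=0$.

Suppose that $u_0$ is not upper critical. By separation, $dE(u_0)(\mathcal U-u_0)$ contains a positive multiple of $e_3$. Taking convex combinations, we find $w_1,w_2,w_3\in\mathcal U$ with $dJ(u_0)(w_i-u_0)>0$ such that the points $dP(u_0)(w_i-u_0)$ span a triangle with $0$ in its interior. For $u$ near $u_0$, the barycentric coordinates of $0$ define a convex combination $w(u)$ of the $w_i$, with Lipschitz coefficients, such that
$$dP(u)(w(u)-u)=0,\qquad dJ(u)(w(u)-u)>0.$$

Cover the noncritical set by countably many such neighborhoods, and form
$$V(u)=\sum_j\varepsilon_j\chi_j(u)\,(w^{(j)}(u)-u),$$
where the $\chi_j$ are Lipschitz cutoffs. If the $\varepsilon_j>0$ are small enough, then $u+V(u)\in\mathcal U$, and $V$ is Lipschitz both for our distance and for the $L^\infty$ norm. The equation $du/ds=V(u)$ then defines a continuous semiflow on the closed convex set $\mathcal U$. It preserves $P$ and has the required properties. The proof for $-J$ is the same. $\square$

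**Lemma 5.2.** *There is exactly one lower critical control, and it is the unique minimizer of $J$ on $W$. Every upper critical control with $J>c_\infty$ is the minimizer of $J$ on some cell.*

PROOF. A minimizer is lower critical, by Lemma 5.1. Conversely, let $u$ be lower critical with covector $\lambda$, and let $u+v\in W$ with $v\ne0$. Put $y(t)=\int_0^tv$. The first component of (2.1), integrated by parts, gives $y(T)=O(\|y\|_{L^1})$. Hence $N(y)^2=O(T)\|y\|_{L^2}^2$.

By (3.2), the function $s\mapsto\langle\lambda,E(u+sv)\rangle$ is strictly convex on $[0,1]$. Its derivative at $0$ is $\int rv\ge0$. Therefore $J(u+v)>J(u)$.

Now let $u$ be upper critical. If $r\equiv0$, then $u$ is also lower critical and $J(u)=c_\infty$. Otherwise $u$ is stationary, by Lemma 3.1. It is then a point of $B_2$, or Proposition 4.1(a) applies. $\square$

We also need an approximation by bang-bang controls. Divide $[0,T]$ into $\nu$ equal intervals $I_j=[s_{j-1},s_j]$. For $s\in I_j$, define a map of $W$ into itself by
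$$h_s=R_2^+([s_{j-1},s])\,R_2^+(I_{j-1})\cdots R_2^+(I_1).$$
This is a homotopy from the identity to a map $h_T:W\to B_{2\nu}$. It increases the number of switchings of a bang-bang control by a bounded amount.

A replacement on an interval of length $l$ changes $J$ by $O(l^2)$. To see this, subtract from $a_3$ in (2.1) the multiple of $a_1$ that makes it vanish at a point of the interval. It follows that
$$|J\circ h_s-J|=O(T^2/\nu). \tag{5.1}$$
In particular $c_k^\pm\to c_\infty$. Since $B_k\subset B_{k+1}^\pm$, we also have $\max_\sigma c_{k+1}^\sigma\le\min_\sigma c_k^\sigma$.

**Theorem 5.3.** *Assume case (ii), and let $m$ be regular. Then $F_c$ is empty for $c<c_\infty$, and is a point for $c=c_\infty$. For $c>c_\infty$, let $Z_c$ be the union of the finitely many cells with $c_k^\sigma\ge c$. Then both inclusions*
$$F_c\subseteq W_c\supseteq Z_c$$
*are homotopy equivalences. Consequently $F_c\simeq S^{k-2}$ if*
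$$\max(c_{k+1}^+,c_{k+1}^-)<c\le\min(c_k^+,c_k^-) \tag{5.2}$$
*for some $k\ge2$. It is empty if $c>\max(c_2^+,c_2^-)$, and contractible for all other $c>c_\infty$.*

PROOF. The assertions for $c\le c_\infty$ follow from Lemma 5.2. Let $c>c_\infty$. The compact set $W_c$ has no lower critical point. So the descending semiflow, stopped at level $c$, is a deformation retraction of $W_c$ onto $F_c$.

Choose $c'\in(c_\infty,c)$ so that no $c_k^\sigma$ lies in $[c',c)$. We first construct a retraction $W_{c'}\to W_c$. By Lemma 5.2, the strip $\{c'\le J\le c\}$ contains finitely many upper critical points, all at level $c$. For $c'\le\gamma<c$, stopping the ascending semiflow at level $\gamma$ gives a continuous retraction $\pi_\gamma:W_{c'}\to W_\gamma$.

Surround the critical points by small balls with disjoint closures. In the rest of the strip, $J$ increases at a rate bounded below. Hence an orbit segment in $\{\gamma\le J\le c\}$ travels, outside the balls, a distance that tends to zero uniformly as $\gamma\uparrow c$. For $\gamma$ near $c$ it can meet at most one ball. Since the balls are arbitrarily small, the diameters of these segments tend to zero uniformly. So the $\pi_\gamma$ converge uniformly to a retraction $\pi:W_{c'}\to W_c$.

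Let $\theta=(c-c')/2$. Choose $\nu$ so that the error in (5.1) is less than $\theta$. Choose $L$ so that $B_L$ contains $h_T(W)$ and all the sets $h_s(Z_c)$.

Every cell not contained in $Z_c$ has $c_k^\sigma<c'$. Apply Proposition 4.1(c) to each such cell with $3\le k\le L$, in order of decreasing $k$, with losses whose sum is less than $\theta$. A point of $B_2$ outside $Z_c$ has $J<c'$, so it is never reached. We obtain a deformation of $B_L\cap W_{c-\theta}$ into $Z_c$ that stays in $W_{c'}$ and fixes $Z_c$. Call its final map $\varrho$.

We claim that $\varrho\circ h_T:W_c\to Z_c$ is a homotopy inverse of the inclusion. On $Z_c$, the maps $\varrho\circ h_s$ join it to the identity within $Z_c$. On $W_c$, the homotopy $h_s$ followed by the above deformation joins it to the identity within $W_{c'}$. Composing with $\pi$ gives a homotopy within $W_c$. This also shows that $W_c$ is empty if $Z_c$ is.

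Finally, a nonempty finite union of cells is either a single cell or one of the sets $B_k$, and $Z_c=B_k$ exactly when (5.2) holds. Lemma 2.3 completes the proof. $\square$

PROOF OF THEOREM 1.1. Part (i) was proved in §2. In case (ii), a fiber over a nonregular $m$ has at most one point, and the other fibers are described by Theorem 5.3. It remains to show that every sphere occurs.

Near $\bar p$ there is a unique smooth function $u_*$ such that $[f,[f,g]]+u_*[g,[f,g]]$ lies in the span of $g$ and $[f,g]$. This is the singular feedback. It takes values in $(-1,1)$, because
$$u_*(\bar p)=\frac{\alpha_0-\beta_0}{\alpha_0+\beta_0}.$$
Follow $f+u_*g$ from $p$ for time $T$, and let $m$ consist of the first two coordinates of the endpoint. This $m$ is regular, since $W$ contains a control that is not bang-bang. We claim that *every stationary $u\in W$ has $ur>0$ at both $0$ and $T$.*

Let $x(t)$ be the trajectory of $u$. Put $w(t)=u(t)-u_*(x(t))$ and $\Lambda=\max|\dot r|>0$. By the definition of $u_*$,
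$$\ddot r=-\kappa w+O(|r|+|\dot r|)=-\kappa w+O(\Lambda).$$
Apply (2.1) to the system with drift $f+u_*g$ and to the controls $w$ and $0$. Its kernel satisfies $a=e_1+O(\delta)$, $\dot a_1=O(1)$ and $\dot a_2=1+O(\delta)$. By the choice of $m$, we have $\int a_1w=\int a_2w=0$.

Subtracting a multiple of $a_1$ from $a_2$, we obtain a function $\phi$ with $\phi(T)=0$, $\dot\phi=1+O(\delta)$ and $\int\phi w=0$. Thus $\int\phi\ddot r/\kappa=O(\Lambda T^2)$. We integrate by parts, and then repeat the argument with a function $\phi$ vanishing at $0$. The result is
$$\dot r(0)=\frac1T\int_0^T\dot r\,dt+O(\delta\Lambda),\qquad \dot r(T)=\frac1T\int_0^T\dot r\,dt+O(\delta\Lambda). \tag{5.3}$$

Let $t_1$ and $t_k$ be the first and last switchings, and suppose that $ur\le0$ at $0$. On $[0,t_1]$ the function $u\dot r$ decreases, with slope constant up to a factor $1+O(\delta)$. It has nonnegative integral and is negative at $t_1$. Therefore
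$$|\dot r(0)|\ge(1-O(\delta))|\dot r(t_1)|,\qquad \dot r(0)=O(t_1),\qquad \Big|\int_0^{t_1}\dot r\,dt\Big|\le\tfrac23\Lambda t_1.$$

Since $\dot r$ is monotone on each arc, $\Lambda$ is attained at $0$, at $T$, or at a switching. Lemma 3.1 and (5.3) now give $|\dot r(0)|\ge(1-O(\delta))\Lambda$. The integral of $\dot r$ over $[t_1,t_k]$ is zero, so (5.3) implies
$$(1-O(\delta))T\le\tfrac23t_1+(T-t_k). \tag{5.4}$$
The right side is at most $T-t_1/3$. Hence $t_1=O(\delta T)$, and so $\Lambda=O(\delta T)$. By (3.1), the last arc has length $O(\Lambda)$. The right side of (5.4) is then $O(\delta T)$, a contradiction for small $\delta$. The argument at time $T$ is symmetric, and the claim is proved.

By Proposition 4.1(a) and (b), the unique minimizer on $B_{k+1}^\sigma$ lies outside $B_k$. Thus
$$\max_\sigma c_{k+1}^\sigma<\min_\sigma c_k^\sigma\qquad\text{for every }k\ge2.$$
Values close to $m$ are regular. Each $c_k^\sigma$ is continuous in $m$, because $\Delta_k$ is compact and $P$ is a submersion on each face at the points of $M$. So, for every $k\ge2$, condition (5.2) holds on a nonempty open set of points $q$. $\square$

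The endpoints of quasi-extremals form a compact set, as one sees by normalizing the covectors. By Lemma 5.2, this set meets each line parallel to $e_3$ in a countable set. It therefore has measure zero, as asserted in §1.

PROOF OF THEOREM 1.2. Write $q=(m,c)$. A bang-bang control with at most one switching is a quasi-extremal, with $\lambda_3=0$. The minimizer of $J$ on $W$ is also a quasi-extremal when $m$ is regular. So our hypothesis implies that $m$ is regular and $c>c_\infty$.

Since $F_c\ne\emptyset$, we have $c\le\max_\sigma c_2^\sigma$. A cell with $k\ge3$ is connected and contains $B_2$. Hence it meets $F_c$ if and only if $c_k^\sigma\le c$. As $c_k^\sigma\to c_\infty$, the number $n$ is finite.

There is no upper critical point at level $c$. For $c''$ slightly larger than $c$, the ascending semiflow therefore deforms $W_c$ onto $W_{c''}$. Thus $F_c\simeq Z_{c''}$, which is the union of the cells with $c_k^\sigma>c$. This union is $B_{n-1}$ in case (a), and one of the cells $B_n^\pm$ in case (b). In case (c) it is one of $B_2^\pm$, $B_2$, $B_3^\pm$. Lemma 2.3 gives the stated homotopy types.

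It remains to prove the last assertion of (a). We have $Z_c\simeq S^{n-3}$, which forces $Z_c=B_{n-1}$. Therefore
$$c_n^\sigma<c<\min_{B_{n-1}}J.$$
So $D=B_n^\sigma\cap\{J\le c\}$ is a compact subset of the interior of $M$. By Proposition 4.1(a) and Lemma 3.3, the only critical point of $J$ in $D$ is a nondegenerate minimum. Hence $D$ is a smooth ball, and $\partial D=B_n^\sigma\cap F_c$ is a smooth $(n-3)$-sphere.

Let $D'=B_n^\sigma\cap W_c$. Since $D$ and $D\cup D'=B_n^\sigma$ are contractible, the Mayer–Vietoris sequence shows that $\partial D\subset D'$ induces an isomorphism in homology. The inclusion $D'\subset W_c$ is surjective in homology, because $D'$ contains $Z_c$. Thus $\partial D\to W_c\simeq S^{n-3}$ has degree $\pm1$ and is a homotopy equivalence. The same is then true of $\partial D\subset F_c$. $\square$

## §6. Two examples.

**Example 6.1.** Consider the system $\dot x_1=u$, $\dot x_2=x_1$, $\dot x_3=x_1^2$, with $p=0$ and $q=(0,0,c)$. It falls under case (ii), and by homogeneity our results apply for every $T>0$.

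Here $\dot r=-\lambda_2-2x_1$. So a bang-bang control in $W$ is stationary if the values of $x_1$ at its switchings alternate between two numbers $\gamma\pm\varepsilon$. With $k$ switchings, the conditions $x_1(T)=x_2(T)=0$ are met by
$$\varepsilon=\frac T{2k},\quad\gamma=0\qquad(k\text{ even}),$$
$$\varepsilon=\frac T{2\sqrt{k^2-1}},\quad\gamma=-\sigma\varepsilon\big(k-\sqrt{k^2-1}\big)\qquad(k\text{ odd}).$$
By Proposition 4.1(a), these controls minimize $J$ on their cells. Integrating $x_1^2$ gives $c_k^+=c_k^-=c_k$, where
$$c_k=\frac{T^3}{12k^2}\quad(k\text{ even}),\qquad c_k=\frac{T^3}6\Big(\frac k{\sqrt{k^2-1}}-1\Big)\quad(k\text{ odd}).$$
Thus $\mathcal T(0,(0,0,c),T)\simeq S^{k-2}$ for $c_{k+1}<c\le c_k$. As $c$ decreases from $T^3/48$ to $0$, the spheres $S^0,S^1,S^2,\dots$ appear in turn. $\square$

**Example 6.2.** We show that Theorem 1.1 fails if only one of the two triples is assumed to be a basis. Let
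$$X=\partial_1,\qquad Y=x_1\partial_2+(x_2+\psi(x_1))\partial_3,$$
with $\psi$ smooth. Then $[X,Y]=\partial_2+\psi'\partial_3$ and $[Y,[X,Y]]=-\partial_3$. So $(g,[f,g],[Y,[f,g]])$ is a basis everywhere.

Fix $s\in\mathbb R$ and $l,b>0$, and take
$$p=(s-l,0,0),\qquad q=(s+l,\ bs,\ b^2s/2),\qquad T=2l+b.$$
To a trajectory from $p$ associate the image $\nu$ of the measure $\frac12(1+u)\,dt$ under $t\mapsto x_1(t)$. This identifies the trajectories that attain the first two coordinates of $q$, homeomorphically, with the positive measures on $[s-l,s+l]$ of mass $b$ and mean $s$. The third coordinate of the endpoint is
$$J=\int\psi\,d\nu+\frac12\iint\min(z,z')\,d\nu(z)\,d\nu(z').$$
The double integral equals $(s-l)b^2+\int_{s-l}^{s+l}\nu((z,\infty))^2dz$, so $J$ is strictly convex in $\nu$. Its maximizers are therefore extreme points, which are measures with at most two atoms.

On $[s-l,s+l]$ let $\psi(z)=\frac b4|z-s|\chi(z)$, where $\chi$ is smooth, $0\le\chi\le1$, and $\chi$ vanishes near $s$ and $s\pm l$. The single atom at $s$ gives $J=b^2s/2$. Two atoms at $s-\xi$ and $s+\eta$ give
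$$J=\frac{b^2s}2-\frac{b^2\xi\eta}{4(\xi+\eta)}\big(2-\chi(s-\xi)-\chi(s+\eta)\big).$$
Thus $\mathcal T(p,q,T)$ is the set of maximizers. Choose $\chi$ so that $\chi^{-1}(1)$ consists of one point to the left of $s$ and a Cantor set to its right. Then $\mathcal T(p,q,T)$ is homeomorphic to a Cantor set together with an isolated point.

Finally, carry out this construction on a sequence of disjoint intervals shrinking to $0$, with the numbers $b$ decreasing so fast that $\psi$, extended by zero, is smooth. The resulting system has trajectory spaces with uncountably many components, for initial points arbitrarily close to the origin and arbitrarily short durations. $\square$
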